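\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dpc}{d_p^c}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VR}{\mathrm{VR}}

\begin{document}

\title[A Short Proof of Stability for the Cardinality Distance]{A Short Proof, and a Correction, of the Stability Theorem for the Cardinality Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\dpc$ distance compares persistence diagrams through a matching cost and a penalty on the difference of their cardinalities. Maroulas, Micucci and Spannaus state that Vietoris--Rips diagrams depend continuously on the point cloud in this distance. When features of zero persistence are recorded, we prove this for every point cloud and every homological dimension, with a linear rate, using one telescoping sum. When such features are discarded, which is the usual convention and the one in their paper, the statement is false, already for four points in the plane. For that convention the same proof identifies exactly the sequences along which the conclusion holds. They include all sequences whose limit has distinct pairwise distances.
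\end{abstract}

\maketitle

\section{Introduction}

Atom probe tomography records the positions of atoms in a material with considerable noise, so any summary used to recognize a crystal structure should tolerate small displacements. In~\cite{MMS}, Maroulas, Micucci and Spannaus summarize atomic neighborhoods by their persistence diagrams. They compare the diagrams using the $\dpc$ distance of~\cite{MM}, whose formula is that of the OSPA metric in multi-object filtering~\cite{SVV}. Their main theorem asserts that if finite point clouds converge in $\dpc$, then so do their Vietoris--Rips persistence diagrams.

Because $\dpc$ counts points, it matters whether a feature that is born and dies at the same threshold is counted. The \emph{verbose} diagram records such features and the \emph{concise} diagram does not~\cite{UZ,MZ}. The paper~\cite{MMS} works with concise diagrams; for instance, it assigns no 1-dim holes to collinear points. \emph{For concise diagrams the theorem is false as stated}, so it has no proof at full strength in that reading. We prove the statement without any added hypothesis for verbose diagrams, and we give a necessary and sufficient condition for it to hold for concise ones.

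Several routes to the verbose statement are available. The argument of~\cite{MMS} sorts the pairwise distances and follows the order in which features form. The shortest complete route known to us adapts~\cite{CEM}: one orders the simplices compatibly with both filtrations, reduces the boundary matrix, and uses the fact that the resulting pairing of simplices depends only on the order and computes both diagrams. Related analyses of clouds with distinct distances appear in~\cite{GHO,LOT}. Alternatively, one can invoke the isometry theorem for verbose barcodes~\cite[Theorem~2]{MZ}, which rests on the decomposition theory of~\cite{UZ}. The works~\cite{CEM,MZ} obtain global estimates, which is more than the present question requires.

The proof given here needs no ordering or pairing of simplices, no matrix reduction, no decomposition theorem and no interleaving, and tied distances are not a separate case. The number of diagram points in a box is determined by the complexes at the four thresholds bounding the box. If those thresholds avoid the distances of the limit cloud, then a small perturbation leaves the four complexes unchanged, and hence the count as well.

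The ingredients have precedents. Matching points inside small boxes is the idea of the Easy Bijection Lemma of Cohen-Steiner, Edelsbrunner and Harer~\cite{CEH}. There the boxes lie off the diagonal and the counts are compared through the inequalities of the Box Lemma, which equality of the complexes lets us omit. We count with the birth-death function of McCleary and Patel~\cite{MP}, who trace it to Henselman-Petrusek and Ghrist; see~\cite{JKP,Mes} for the corresponding description of verbose diagrams. Our equality of box counts can be viewed as an elementary instance of the functoriality of M\"obius inversion~\cite[Proposition~6.6]{MP}, which~\cite{GMc} develops into a proof of bottleneck stability. None of these results, and no lemma of~\cite{MMS}, is assumed below.

This work contributes the following.
\begin{enumerate}
\item A short, self-contained proof of the stability theorem for verbose diagrams, with an explicit rate.
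\item The exact condition for stability of concise diagrams, and counterexamples in every homological dimension $k\ge1$ and ambient dimension $d\ge2$.
\item A verification that concise diagrams are unstable at the ideal face-centered cubic cell, and almost surely stable at a sample with Gaussian noise.
\end{enumerate}

Section~\ref{sect:ph} fixes the definitions. Section~\ref{sect:stability} contains the stability theorem and the treatment of concise diagrams. Section~\ref{sect:materials} applies the results to materials data, and Section~\ref{sect:conclusions} concludes.

\section{Persistent Homology Background}\label{sect:ph}

Fix a coefficient field and a homological dimension $k\ge0$. A point cloud is a finite nonempty set $A=\{a_1,\dots,a_n\}\subset\R^d$. Write $S(A)$ for the set of its Euclidean distances $\|a_j-a_\ell\|_2$, including $0$. Points of multisets are always counted with multiplicity.

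\begin{definition}
For $t\in\R$, the Vietoris--Rips complex $\VR_t(A)$ consists of the nonempty sets $\sigma\subseteq\{1,\dots,n\}$ such that $\|a_j-a_\ell\|_2\le t$ for all $j,\ell\in\sigma$.
\end{definition}

The vertices are the labels of the points, so two clouds of the same size can have equal complexes. The complex is empty for $t<0$ and changes only at thresholds in $S(A)$. Let $Z_t$ and $B_t$ be its spaces of $k$-cycles and $k$-boundaries, viewed inside the $k$-chains of the full simplex on $\{1,\dots,n\}$. The birth-death function
\[
F(s,t)=\dim(Z_s\cap B_t),\qquad s,t\in\R,
\]
counts the independent cycles that are present at threshold $s$ and filled in at threshold $t$.

\begin{definition}\label{def:diagram}
For $s\in S(A)$, let $s^-$ be the preceding element of $S(A)$, with $0^-=-1$. For $s,t\in S(A)$, the number of features born at $s$ and dying at $t$ is
\begin{equation}\label{eq:mu}
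\mu(s,t)=F(s,t)-F(s^-,t)-F(s,t^-)+F(s^-,t^-).
\end{equation}
The $k$-dim \emph{verbose diagram} of $A$ contains each $(s,t)$ with multiplicity $\mu(s,t)$, together with one point $(0,\infty)$ if $k=0$. The \emph{concise diagram} is obtained by deleting the points with $s=t$.
\end{definition}

The number $\mu(s,t)$ is nonnegative, being the dimension of $Z_s\cap B_t$ modulo $(Z_{s^-}\cap B_t)+(Z_s\cap B_{t^-})$. It is zero for $s>t$, since then $B_t\subseteq Z_{s^-}$.

\begin{remark}
These are the standard diagrams. For $s\le t$ the persistent Betti number is $\dim Z_s-F(s,t)$, so for $s<t$ Eq.~\eqref{eq:mu} is the textbook definition of multiplicity~\cite[Chapter~VII]{EH} after the terms $\dim Z$ cancel. The verbose barcode of~\cite{UZ,MZ} lists the birth and death times of a basis of cycles in which those born by $s$ span $Z_s$ and those dead by $t$ span $B_t$. Hence $F(s,t)$ counts the basis cycles with both properties, and Eq.~\eqref{eq:mu} recovers that barcode. No such basis is used in our proofs.
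\end{remark}

\begin{definition}[\cite{MM}]
Let $c>0$ and $1\le p<\infty$. For multisets $U=\{u_1,\dots,u_n\}$ and $V=\{v_1,\dots,v_m\}$ with $n\le m$ and $m\ge1$, set
\begin{equation}\label{eq:dpc}
\dpc(U,V)^p=\frac1m\left(\min_{\pi}\sum_{j=1}^n\min\bigl(c,\|u_j-v_{\pi(j)}\|_\infty\bigr)^p+c^p(m-n)\right),
\end{equation}
where $\pi$ ranges over permutations of $\{1,\dots,m\}$. Extend by symmetry, and put $\dpc(\emptyset,\emptyset)=0$.
\end{definition}

The same formula serves for point clouds and for diagrams. The point $(0,\infty)$ is at distance $0$ from itself and at infinite distance from every finite point. The last term of Eq.~\eqref{eq:dpc} alone gives the bound, also used in~\cite{MMS},
\begin{equation}\label{eq:gap}
\dpc(U,V)^p\ \ge\ c^p\,\frac{\bigl||U|-|V|\bigr|}{\max(|U|,|V|)}\ \ge\ \frac{c^p}{|U|+1}
\qquad\text{whenever } |U|\ne|V|.
\end{equation}

\section{Stability Properties of the $\dpc$ Distance}\label{sect:stability}

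We begin with verbose diagrams, for which the statement of~\cite{MMS} holds without restriction.

\begin{theorem}[Stability Theorem]\label{thm:stability}
Let $c>0$, $1\le p<\infty$ and $k\ge0$. Let $A$ and $A_i$, $i\in\mathbb N$, be point clouds in $\R^d$ with $\dpc(A,A_i)\to0$, and let $X$ and $X_i$ be their $k$-dim verbose diagrams. Then $\dpc(X,X_i)\to0$. More precisely, for all large $i$,
\[
\dpc(X,X_i)\ \le\ \epsilon_i:=2\sqrt d\,|A|^{1/p}\,\dpc(A,A_i).
\]
\end{theorem}

The only fact about diagrams that the proof needs is the summed form of their definition.

\begin{lemma}\label{lem:box}
For real $s<s'$ and $t<t'$, the number of points of the verbose diagram of $A$ in $(s,s']\times(t,t']$ is determined by the complexes $\VR_u(A)$ with $u\in\{s,s',t,t'\}$.
\end{lemma}

\begin{proof}
The function $F$ vanishes if an argument is negative, and is unchanged when a nonnegative argument is rounded down to $S(A)$. The sum of Eq.~\eqref{eq:mu} over the quadrant $(-\infty,s]\times(-\infty,t]$ therefore telescopes to $F(s,t)$. By inclusion-exclusion, the box contains $F(s',t')-F(s,t')-F(s',t)+F(s,t)$ points.
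\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $n=|A|$, and let $g>0$ be the least gap between distinct elements of $S(A)$, with $g=1$ if $n=1$. Take $i$ so large that $\dpc(A,A_i)^p<c^p/(n+1)$ and $\epsilon_i<g/2$. By Eq.~\eqref{eq:gap}, $|A_i|=n$. Label $A_i=\{a_1^i,\dots,a_n^i\}$ by an optimal matching with $A$. Each summand in Eq.~\eqref{eq:dpc} is at most $n\,\dpc(A,A_i)^p<c^p$, so the cutoff $c$ is inactive and $\|a_j-a_j^i\|_2\le\epsilon_i/2$. Thus corresponding distances in $A$ and $A_i$ differ by at most $\epsilon_i$.

Choose any $\delta$ with $\epsilon_i<\delta<g/2$, and consider the disjoint intervals
\[
I_s=(s-\delta,s+\delta],\qquad s\in S(A).
\]
Corresponding distances in $A$ and $A_i$ lie in the interior of the same interval. Hence $\VR_u(A)=\VR_u(A_i)$ whenever $u$ is an endpoint of one of the intervals. By Lemma~\ref{lem:box}, $X$ and $X_i$ have equally many points in each box $I_s\times I_t$. These boxes are disjoint and contain all finite points of both diagrams, and the points of $X$ sit at their centers. Match the points arbitrarily within each box, and match $(0,\infty)$ to itself if $k=0$. This is a bijection from $X$ to $X_i$ that moves no point by more than $\delta$, so $\dpc(X,X_i)\le\delta$. Let $\delta\downarrow\epsilon_i$.
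\end{proof}

The same boxes settle the question for concise diagrams.

\begin{theorem}\label{thm:concise}
Under the hypotheses of Theorem~\ref{thm:stability}, let $Y$ and $Y_i$ be the $k$-dim concise diagrams of $A$ and $A_i$. Then $\dpc(Y,Y_i)\to0$ if and only if $|Y_i|=|Y|$ for all large $i$, and in that case $\dpc(Y,Y_i)\le\epsilon_i$ for all large $i$. Each of the following conditions is sufficient:
\begin{enumerate}
\item[(i)] the $\binom{|A|}{2}$ pairwise distances of $A$ are distinct, or more generally, for all large $i$, distances that are equal in $A$ correspond under the optimal matching to distances that are equal in $A_i$;
\item[(ii)] $k=0$;
\item[(iii)] $d=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $i$ and the boxes as in the preceding proof. A box $I_s\times I_t$ with $s\ne t$ misses the diagonal, so it contains equally many points of $Y$ and $Y_i$. The diagonal boxes $I_s\times I_s$ contain no point of $Y$. Therefore
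\begin{equation}\label{eq:excess}
|Y_i|=|Y|+r_i,
\end{equation}
where $r_i$ is the number of points of $Y_i$ in the diagonal boxes. If $r_i=0$, matching within boxes gives $\dpc(Y,Y_i)\le\epsilon_i$ as before. If $r_i>0$, Eq.~\eqref{eq:gap} gives $\dpc(Y,Y_i)\ge c\,(|Y|+1)^{-1/p}$. This proves the equivalence and the rate.

Under (i), each $I_s$ contains just one element of $S(A_i)$, so $r_i=0$. Under (ii), every birth time is $0$, and $I_0\cap S(A_i)=\{0\}$, so again $r_i=0$. Under (iii) we may assume $k\ge1$. In a Vietoris--Rips complex on the line, the neighbors of the leftmost vertex are pairwise adjacent. Its link is thus a simplex or empty, and deleting the vertex preserves $H_k$. By induction $H_k=0$ at every threshold, so $Y$ and $Y_i$ are empty.
\end{proof}

Conditions (ii) and (iii) are the only cases in which the dimensions alone guarantee stability. The example for $k=1$ is a rhombus made of two equilateral triangles. Its short diagonal enters the complex together with its sides, and lengthening that diagonal slightly opens a hole. The general construction uses the cross-polytope, whose role in the diagrams of $(2k+2)$-point spaces is described in~\cite[Theorem~4.4]{GM}.

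\begin{proposition}\label{prop:counter}
For every $k\ge1$ and $d\ge2$ there are point clouds $A$ and $A_i$ of $2k+2$ points in $\R^d$ such that, for all $c$ and $p$, we have $\dpc(A,A_i)\to0$ while the $k$-dim concise diagrams satisfy $\dpc(Y,Y_i)=c$ for every $i$.
\end{proposition}

\begin{proof}
Work in a coordinate plane. Put $v_j=\bigl(\cos\frac{\pi j}{k+1},\sin\frac{\pi j}{k+1}\bigr)$ and
\[
P_\lambda=\{\pm\lambda v_0,\pm v_1,\dots,\pm v_k\},\qquad \tfrac12\le\lambda\le1.
\]
Opposite points $x$ and $-x$ are at distance $2\lambda$ or $2$. Let $h(\lambda)$ be the largest distance between two points that are not opposite. Then $h$ is continuous, and $h<2$ because the points lie in the closed unit disc. Also $h>1$, because $\|v_1-\lambda v_0\|_2^2+\|v_1+\lambda v_0\|_2^2=2+2\lambda^2$. Thus $2\lambda-h(\lambda)$ is negative at $\frac12$ and positive at $1$. Let $\lambda_0$ be its largest zero.

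The subsets containing no opposite pair form a triangulated $k$-sphere $\Sigma$, the boundary of a cross-polytope. Suppose $\lambda\ge\lambda_0$, so that $h(\lambda)\le2\lambda$. For $t<h(\lambda)$, the complex $\VR_t(P_\lambda)$ is a proper subcomplex of $\Sigma$. It has $H_k=0$, since a nonzero $k$-cycle of $\Sigma$ uses every $k$-simplex. For $h(\lambda)\le t<2\lambda$ the complex equals $\Sigma$, and for $t\ge2\lambda$ it is a cone with apex $\lambda v_0$.

The concise diagram is therefore empty for $\lambda=\lambda_0$, and is the single point $(h(\lambda),2\lambda)$ for $\lambda>\lambda_0$. Take $A=P_{\lambda_0}$ and $A_i=P_{\lambda_i}$ with $\lambda_i$ strictly decreasing to $\lambda_0$. Then $\dpc(A,A_i)\le\lambda_i-\lambda_0$ and $\dpc(Y,Y_i)=c$.
\end{proof}

\begin{remark}
The failure does not depend on $Y$ being empty. Add to every cloud the same translate of $P_1$, at distance more than $2$ from the unit disc. Up to threshold $2$ the complexes are disjoint unions, so $Y$ now contains $(h(1),2)$. The point $(h(\lambda_i),2\lambda_i)$ of $Y_i$ still lies in a diagonal box for large $i$, so $r_i>0$ in Eq.~\eqref{eq:excess}.
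\end{remark}

\begin{remark}
The proof in~\cite{MMS} observes that the distances of $A$ and $A_i$ eventually have the same order up to ties, and infers that the two diagrams have the same number of points. For concise diagrams this inference can fail when a tie is broken. In Proposition~\ref{prop:counter}, the verbose diagram of $A$ has a point at $(2\lambda_0,2\lambda_0)$, and the perturbation moves it off the diagonal.
\end{remark}

\section{Consequences for Materials Data}\label{sect:materials}

Ideal crystals have many tied distances, and the instability occurs in one of the two structures classified in~\cite{MMS}. Let $A$ be the face-centered cubic cell with corners $(\pm1,\pm1,\pm1)$ and face centers $\pm e_1,\pm e_2,\pm e_3$. Nearest neighbors are at distance $\sqrt2$, and all other pairs are at distance at least $2$. The complex $\VR_{\sqrt2}(A)$ is the surface of an octahedron with a tetrahedron attached along each face, so its first homology vanishes.

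Multiply the third coordinate of every atom by $\lambda\in(1,\sqrt3)$. No distance decreases. Horizontal nearest-neighbor distances remain $\sqrt2$, and the other nearest-neighbor distances become $\sqrt{1+\lambda^2}<2$. At threshold $\sqrt2$ the complex now consists of two stars and the 4-cycle on $\pm e_1,\pm e_2$. At threshold $\sqrt{1+\lambda^2}$ it equals $\VR_{\sqrt2}(A)$. The 1-dim concise diagram of the stretched cell thus contains $(\sqrt2,\sqrt{1+\lambda^2})$, which lies in a diagonal box for $\lambda$ near $1$. By Eqs.~\eqref{eq:excess} and~\eqref{eq:gap}, these diagrams do not converge in $\dpc$ to that of $A$ as $\lambda\downarrow1$.

Noise removes this obstruction. Equality of the distances of two different pairs of atoms is a nontrivial polynomial condition on the coordinates, so it defines a set of Lebesgue measure zero. If a finite sample is perturbed by independent Gaussian noise of positive variance, then almost surely all its pairwise distances are distinct, and the same holds for each of its subsets. Theorem~\ref{thm:concise}(i) then gives stability at every atomic neighborhood extracted from the sample, whichever atoms are missing. The size of the perturbations covered depends on the neighborhood through its cardinality and the gap $g$.

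\section{Conclusions}\label{sect:conclusions}

Stability in the $\dpc$ distance follows from counting diagram points in boxes whose sides avoid the distances of the limit cloud. For verbose diagrams this proves the statement of~\cite{MMS} for all point clouds, with a linear rate. For concise diagrams the statement needs a correction, and the only obstruction is a feature of zero persistence that acquires a positive lifetime. Distinct pairwise distances exclude it, so the corrected theorem applies almost surely to the noisy data that motivated~\cite{MMS}.

\end{document}
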